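# Half-space methods for bilevel pseudomonotone variational inequalities: strong convergence without projecting onto the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give two algorithms for bilevel variational inequalities in real Hilbert spaces, with a solvable pseudomonotone lower level and a strongly monotone, Lipschitz continuous upper level. Neither algorithm projects onto the feasible set, which is known only through separating half-spaces. The first converges strongly if the half-spaces satisfy a Hölder error bound and the lower-level operator is pseudomonotone on the whole space, is Lipschitz continuous on bounded sets, and satisfies a condition weaker than sequential weak continuity. No constant of the problem has to be known. If the error bound is linear, the algorithm reduces the lower-level natural residual to $\varepsilon$ with $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ operator evaluations and $O(\varepsilon^{-2}\log^5(1/\varepsilon))$ half-spaces. Every deterministic method needs $\Omega(\varepsilon^{-2})$ half-spaces in the worst case. The second algorithm converges strongly for merely continuous pseudomonotone operators, provided that the feasible set has an interior point.

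**Keywords.** Bilevel variational inequality; pseudomonotone operator; subgradient projection; strong convergence; oracle complexity.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $M$ be an operator with values in $\mathcal H$. The variational inequality problem is to

$$\text{find } p\in C \text{ such that } \langle Mp,y-p\rangle\ge0\quad\forall y\in C. \tag{VIP}$$

We write $S=\mathrm{VI}(C,M)$ for its solution set. A second operator $F$ selects one solution through the bilevel problem

$$\text{find } x^*\in S \text{ such that } \langle Fx^*,y-x^*\rangle\ge0\quad\forall y\in S. \tag{BVIP}$$

The metric projection $P_C$ is often the most expensive part of an algorithm for these problems. The extragradient method [1] uses it twice per iteration. The subgradient extragradient method of Censor, Gibali and Reich [2] uses it once, together with a projection onto a half-space. Our starting point is the paper [3], which develops four methods of the latter kind for (BVIP). They converge strongly when $F$ is strongly monotone and Lipschitz continuous and $M$ is pseudomonotone, sequentially weakly continuous, and Lipschitz or uniformly continuous. All four compute $P_C$ in every iteration, and no rate is given.

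Censor, Gibali and Reich [4] asked whether the remaining projection can also be replaced by a subgradient projection when $C=\{\varphi\le0\}$. The direct replacement can cycle (Example 4.1). He and Wu [5] and Cao and Guo [6] obtained positive results when $\varphi$ has a Lipschitz gradient and $\|Mx\|/\|\nabla\varphi(x)\|$ is bounded on the boundary of $C$. Nonsmooth constraints have been treated for strongly monotone operators [7, 8] and, with weak convergence of averages, for monotone operators [9]. A strongly convergent projection-free scheme was recently proposed in [10]. Complexity bounds under functional constraints are available for monotone operators and the weak gap [11, 12]; see also [13].

For Lipschitz pseudomonotone operators and exact projections, the standard bound is $O(\varepsilon^{-2})$ iterations [14] to bring the natural residual

$$\operatorname{res}(x)=\|x-P_C(x-Mx)\|$$

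below $\varepsilon$. Approximating each projection by an inner subgradient loop multiplies this bound by the cost of that loop, which is itself a power of $1/\varepsilon$.

We show that the last projection can be removed at only a logarithmic cost. Throughout, $S\ne\emptyset$ and $F$ is strongly monotone and Lipschitz continuous.

- Theorem 3.1 proves strong convergence using half-spaces only, provided that they satisfy a Hölder error bound. Here $M$ is pseudomonotone on $\mathcal H$ and Lipschitz continuous on bounded sets, and a weaker condition replaces sequential weak continuity. If the error bound is linear, the complexity is $\varepsilon^{-2}$ up to logarithms. An exact projection supplies such half-spaces, so every problem treated in [3, Theorems 3.1 and 3.3] is covered.
- If $C$ has an interior point, Theorem 3.2 gives strong convergence, without a rate, for every continuous pseudomonotone $M$ on $C$. In that case the substitute for weak continuity can also be removed from the complexity result (Corollary 3.1).
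- Theorem 4.1 shows that no deterministic method improves the exponent $2$ in the worst-case number of half-spaces.

To our knowledge, no bound of this order was known for pseudomonotone operators and nonsmooth constraints without projections onto $C$, even for (VIP) alone.

The main tool is Lemma 3.3. Tikhonov regularization can destroy pseudomonotonicity [15]. We show that it nevertheless produces a strongly pseudomonotone operator on a ball of radius proportional to $\|Mx\|$ about $x$, however small the regularization parameter is. On that ball, about $\|Mx\|^2/\varepsilon^2$ subgradient steps either reveal a nearby approximate solution or decrease the squared distance to $x^*$ by a multiple of $\|Mx\|^2$. The factor $\|Mx\|^2$ thus cancels between cost and progress.

Several ingredients are borrowed. The outer step is Yamada's hybrid steepest descent step [16]. An inner loop that restores feasibility appears in [9]. Averaging the two ends of a run of forward steps is the Lookahead device studied in [17]. The refinement stage uses the recursive regularization of Allen-Zhu [18], which Chen and Luo [19] applied to minimax problems. The second algorithm uses Polyak's switching rule [20], and the lower bound uses a resisting oracle in the manner of [21].

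Section 2 collects notation and two known lemmas. Section 3 presents and analyzes the algorithms. Section 4 contains the lower bound and two examples, and Section 5 concludes.

## 2. PRELIMINARIES

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. We write $B(x,r)$ for a closed ball and $d_C$ for the distance to $C$. An operator $A$ is *pseudomonotone* on a set $X$ if

$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge0\qquad\forall x,y\in X.$$

It is *$\zeta$-strongly monotone*, where $\zeta>0$, if $\langle Ax-Ay,x-y\rangle\ge\zeta\|x-y\|^2$ for all $x,y$.

A *half-space oracle* for $C$ receives a point $x$. If $x\in C$, it says so, and we put $\delta(x)=0$. Otherwise it returns a unit vector $a(x)$ and a number $\delta(x)\ge0$ such that

$$\langle a(x),x-q\rangle\ge\delta(x)\qquad\forall q\in C. \tag{2.1}$$

In particular, $\delta(x)\le d_C(x)$. If $C=\{\varphi\le0\}$ with $\varphi$ convex and continuous, any $\xi\in\partial\varphi(x)$ gives the *subgradient oracle* $a(x)=\xi/\|\xi\|$, $\delta(x)=\varphi(x)/\|\xi\|$.

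**Lemma 2.1** (see [22]). *Let $X\subset\mathcal H$ be nonempty, closed and convex, and let $A:X\to\mathcal H$ be continuous and pseudomonotone. Then*

$$\mathrm{VI}(X,A)=\{q\in X:\langle Ay,y-q\rangle\ge0\ \ \forall y\in X\}.$$

*This set is closed and convex, and it is nonempty if $X$ is bounded.*

**Lemma 2.2** ([23]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\beta_n)a_n+\beta_n\gamma_n$, where $\beta_n\in[0,1]$, $\sum_n\beta_n=\infty$ and $\limsup_n\gamma_n\le0$. Then $a_n\to0$.*

## 3. MAIN RESULTS

Both algorithms use the following conditions.

**(A1)** The set $C$ is nonempty, closed and convex, it is given by a half-space oracle, and $S\neq\emptyset$.

**(A2)** The operator $F:\mathcal H\to\mathcal H$ is $L_F$-Lipschitz continuous and $\zeta$-strongly monotone.

**(A3)** The sequence $\{\alpha_n\}\subset(0,1)$ satisfies $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

In every result below, $M$ is continuous and pseudomonotone on $C$. Hence $S$ is closed and convex, and (BVIP) has a unique solution $x^*$. We first isolate the standard argument for the outer step.

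**Lemma 3.1.** *Assume (A1)–(A3), and suppose that*

$$\alpha_n\le\zeta/L_F^2,\qquad\|z_n-x^*\|\le\|x_n-x^*\|,\qquad x_{n+1}=z_n-\alpha_nFz_n.$$

*Then $\|x_{n+1}-x^*\|\le\max\{\|x_n-x^*\|,\,2\|Fx^*\|/\zeta\}$. If these hypotheses hold for all large $n$ and every weak cluster point of $\{z_n\}$ lies in $S$, then $x_n\to x^*$ and $z_n\to x^*$.*

*Proof.* The mapping $I-\alpha_nF$ has Lipschitz constant at most $\sqrt{1-\zeta\alpha_n}\le1-\zeta\alpha_n/2$. Therefore

$$\|x_{n+1}-x^*\|\le(1-\zeta\alpha_n/2)\|x_n-x^*\|+\alpha_n\|Fx^*\|,$$

which proves the first claim. The inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ also gives

$$\|x_{n+1}-x^*\|^2\le(1-\zeta\alpha_n)\|x_n-x^*\|^2+2\alpha_n\langle Fx^*,x^*-x_{n+1}\rangle.$$

The sequences are bounded, so $x_{n+1}-z_n\to0$. The assumption on cluster points then yields $\limsup_n\langle Fx^*,x^*-x_{n+1}\rangle\le0$, and Lemma 2.2 applies. ∎

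### 3.1. The first type of half-space method

In this subsection we add two conditions.

**(A4)** The operator $M:\mathcal H\to\mathcal H$ is pseudomonotone on $\mathcal H$ and Lipschitz continuous on bounded sets. Moreover,

$$y_k\in C,\quad y_k\rightharpoonup y,\quad My_k\to0\quad\Longrightarrow\quad y\in S. \tag{3.1}$$

**(A5)** For every bounded set $\Omega$ there are $\kappa\ge1$ and $\theta\in(0,1]$ such that $d_C(x)\le\kappa\,\delta(x)^\theta$ for all $x\in\Omega$.

We call this error bound *linear* if one can always take $\theta=1$.

**Remark 3.1.** Implication (3.1) holds if $M$ is sequentially weakly continuous on $C$, or if $\|M(\cdot)\|$ is sequentially weakly lower semicontinuous there. By Lemma 2.1, it also holds if $M$ is monotone.

If $P_C$ is available, we may take $a(x)=(x-P_Cx)/d_C(x)$ and $\delta=d_C$, so the error bound is linear. It is also linear for the subgradient oracle if $\varphi$ is bounded on bounded sets and $\varphi(\bar x)<0$ for some $\bar x$. Indeed, convexity on the segment $[x,\bar x]$ gives $d_C(x)\le\|x-\bar x\|\varphi(x)/|\varphi(\bar x)|$ for $x\notin C$, and the subgradients are bounded on bounded sets. The point $\bar x$ need not be known.

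For $t>0$, let $\Pi_t(y)$ be the result of the loop

$$\text{while }\delta(y)>t,\ \text{ replace }y\text{ by }y-\delta(y)a(y).$$

The next two procedures depend on positive parameters $\varepsilon,\lambda,t$.

---

**Procedure A (search).** The input is $x\in\mathcal H$. Set $z=\Pi_t(x)$.

**Step 1.** Put $G=\|Mz\|$. If $G\le200\varepsilon$, return $z$. Otherwise put

$$R=\frac G\lambda,\qquad N=\Big\lceil\frac{G^2}{\varepsilon^2}\Big\rceil,\qquad s=\frac{\varepsilon R}{8G^2},\qquad J=\Big\lceil\log_2\frac G\varepsilon\Big\rceil .$$

**Step 2.** Starting from $y_0=z$, compute the run

$$y_{i+1}=\Pi_t(y_i-sMy_i),\qquad i=0,\dots,N-1.$$

As soon as some $y_m$ satisfies $\|y_m-z\|>R$, interrupt the run, replace $z$ by $\Pi_t((z+y_m)/2)$, and go to Step 1. If the run is not interrupted, return $z$.

---

**Procedure B (refinement).** The input is the output $z$ of Procedure A, with its values $G,R,N,s,J$. If $G\le200\varepsilon$, return $w=z$.

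Otherwise set $u_0=c_0=z$, and write

$$\sigma_j=2^j\varepsilon/R,\qquad s_j=2^{-j}s,\qquad A_jy=My+\sigma_j(y-c_j).$$

For $j=0,\dots,J-1$, start from $u_j$ and apply $y\mapsto\Pi_t(y-s_jA_jy)$ exactly $17N$ times. Call the result $u_{j+1}$, and set $c_{j+1}=(c_j+u_{j+1})/2$. Return $w=u_J$.

---

**Algorithm 3.1**

**Initialization:** Choose $x_1\in\mathcal H$, $\lambda_1>0$, $b_1>0$, and $\{\alpha_n\}$ satisfying (A3).

**Iterative Steps:** For $n\ge1$, use $\varepsilon=2^{-n}$, $\lambda=\lambda_1\sqrt n$ and $t=2^{-n^2}$.

**Step 1.** Compute $z_n$ from $x_n$ by Procedure A, and $w_n$ from $z_n$ by Procedure B. Abandon this step if it requires more than $5^n$ evaluations of $M$.

**Step 2.** If Step 1 was completed and $\|z_n\|\le b_n$, set

$$x_{n+1}=z_n-\alpha_nFz_n,\qquad b_{n+1}=b_n.$$

Otherwise *restart*: set $w_n=x_{n+1}=x_1$ and $b_{n+1}=2b_n$.

---

The analysis rests on the following five lemmas.

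**Lemma 3.2.** *The loop defining $\Pi_t$ terminates, and $\|\Pi_t(y)-q\|\le\|y-q\|$ for all $q\in C$. Let $\Omega$ be a ball of radius $r\ge1$ centered in $C$, and let $\kappa,\theta$ be its constants in (A5). If $y\in\Omega$, then $d_C(\Pi_t(y))\le\kappa t^\theta$. If also $\theta=1$ and $t\le1$, the loop makes at most $2+2\kappa^2\ln(r/t)$ oracle calls.*

*Proof.* By (2.1), one step $y^+=y-\delta(y)a(y)$ satisfies

$$\|y^+-q\|^2\le\|y-q\|^2-\delta(y)^2\qquad\forall q\in C.$$

Thus the loop terminates, does not increase the distance to any $q\in C$, and stays in $\Omega$. The bound on $d_C$ follows from the stopping test. If $\theta=1$, the choice $q=P_Cy$ gives $d_C(y^+)^2\le(1-\kappa^{-2})d_C(y)^2$. After $m$ steps we therefore have $\delta\le d_C\le re^{-m/(2\kappa^2)}$. ∎

The derivative of a smooth pseudomonotone operator at $x$ is positive semidefinite on the orthogonal complement of $Mx$ [24]. The next proof starts from a finite-difference form of this fact.

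**Lemma 3.3.** *Let $M$ be pseudomonotone on $\mathcal H$ and $L$-Lipschitz continuous on $B(z,3r)$, where $L,r>0$ and $9Lr\le\|Mz\|$. Let $\sigma>0$, $c\in B(z,r)$ and $Ay=My+\sigma(y-c)$. Then, for all $q,y\in B(z,r)$ and $\eta\ge0$,*

$$\langle Aq,y-q\rangle\ge-\eta\quad\Longrightarrow\quad\langle Ay,y-q\rangle\ge\frac\sigma2\|y-q\|^2-2\eta.$$

*In particular, $A$ is pseudomonotone on $B(z,r)$.*

*Proof.* Put $h=y-q$ and $b=\langle Mq,h\rangle$. Since $\|Mq\|\ge8Lr>0$, we can write $h=h'+h''$, where

$$h''=\frac{b\,Mq}{\|Mq\|^2},\qquad\langle Mq,h'\rangle=0,\qquad\|h''\|\le\frac{|b|}{8Lr}.$$

The point $y'=q+h'$ lies in $B(z,3r)$. Pseudomonotonicity gives $\langle My',h'\rangle\ge0$, so $\langle My'-Mq,h'\rangle\ge0$. Hence

$$\begin{aligned}\langle My-Mq,h\rangle&=\langle My-My',h\rangle+\langle My'-Mq,h''\rangle+\langle My'-Mq,h'\rangle\\&\ge-2L\|h\|\|h''\|\ge-\beta|b|,\end{aligned}$$

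where $\beta=\|h\|/(4r)\le1/2$. Thus $\langle My,h\rangle\ge b-\beta|b|$.

By hypothesis, $b\ge b_0:=\sigma\langle c-q,h\rangle-\eta$. Also $|b_0|\le2r\sigma\|h\|+\eta$. For fixed $\beta$, the function $b\mapsto b-\beta|b|$ is increasing, so

$$\langle My,h\rangle\ge b_0-\beta|b_0|\ge\sigma\langle c-q,h\rangle-\frac\sigma2\|h\|^2-\frac32\eta.$$

Adding $\sigma\langle y-c,h\rangle$ to both sides proves the claim. ∎

For the next two lemmas, assume (A1), (A4) and (A5); implication (3.1) will not be used. Fix $p\in S$ and $D>0$, and put $\Omega=B(p,D+1)$. Let $L>0$ be a Lipschitz constant of $M$ on $\Omega$, and let $\kappa,\theta$ be the constants of (A5) for $\Omega$. Choose $\Gamma\ge1$ such that $\|My\|+L(D+1)\le\Gamma$ on $\Omega$. Suppose that

$$\varepsilon,t\in(0,1],\qquad\lambda\ge400\Gamma,\qquad\tau:=\kappa t^\theta\le\frac{\varepsilon^2}{24\lambda\Gamma}. \tag{3.2}$$

Let $\|z-p\|\le D$ and $G=\|Mz\|>200\varepsilon$. Since $G,L\le\Gamma$, we have

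$$B(z,123R)\subset\Omega,\qquad9L\cdot41R\le G,\qquad\|My\|\le2G\ \text{ on }B(z,41R). \tag{3.3}$$

The definitions, together with $2^{J-1}<G/\varepsilon$, also give

$$\Gamma\tau\le\frac{2^{-J}\varepsilon R}{12},\qquad\tau\le R,\qquad3Gs\le R,\qquad\frac R{8\varepsilon}\le Ns\le\frac R{4\varepsilon}. \tag{3.4}$$

**Lemma 3.4.** *Let (3.2) hold and $\|x-p\|\le D$. Procedure A stops after at most $(16\lambda^2D^2+2\Gamma^2)\varepsilon^{-2}$ evaluations of $M$. Its output satisfies $\|z-p\|\le\|x-p\|$ and $d_C(z)\le\tau$. If $\|Mz\|>200\varepsilon$, then for every $q\in C$ there is a point $y$ with*

$$\|y-z\|\le R,\qquad d_C(y)\le\tau,\qquad\langle My,y-q\rangle\le8\varepsilon\|z-q\|+\frac{\varepsilon R}2. \tag{3.5}$$

*Proof.* Consider a run whose center satisfies $\|z-p\|\le D$ and $d_C(z)\le\tau$. The first center does so by Lemma 3.2. Let $y_m$, with $m\le N$, be the last point of the run.

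For $i<m$ we have $y_i\in B(z,R)$, so $y_i-sMy_i\in B(z,2R)\subset\Omega$. By Lemma 3.2, every point of the run is within $\tau$ of $C$, and

$$\|y_{i+1}-q\|^2\le\|y_i-q\|^2-2s\langle My_i,y_i-q\rangle+4s^2G^2\qquad\forall q\in C.$$

Since $4Ns^2G^2\le R^2/8$, summation gives

$$\|y_m-q\|^2\le\|z-q\|^2-2s\sum_{i<m}\langle My_i,y_i-q\rangle+\frac{R^2}8. \tag{3.6}$$

Let $\hat y_i=P_Cy_i\in\Omega$. Lemma 2.1 gives $\langle M\hat y_i,\hat y_i-p\rangle\ge0$. Therefore

$$\langle My_i,y_i-p\rangle\ge\langle My_i,y_i-\hat y_i\rangle+\langle My_i-M\hat y_i,\hat y_i-p\rangle\ge-\Gamma\tau.$$

By (3.4), $2Ns\Gamma\tau\le R^2/8$. Thus (3.6) yields $\|y_m-p\|^2\le\|z-p\|^2+R^2/4$. If the run is interrupted, then

$$\begin{aligned}\Big\|\frac{z+y_m}2-p\Big\|^2&=\frac12\|z-p\|^2+\frac12\|y_m-p\|^2-\frac14\|y_m-z\|^2\\&\le\|z-p\|^2-\frac{R^2}8.\end{aligned} \tag{3.7}$$

The next center therefore has the two required properties, and the argument continues by induction.

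By (3.7), the radii of the interrupted runs satisfy $\sum R^2\le8D^2$. Each run uses at least one and at most $N\le2\lambda^2R^2/\varepsilon^2$ evaluations. Hence there are finitely many interrupted runs, and together they use at most $16\lambda^2D^2/\varepsilon^2$ evaluations. The last pass uses at most $2\Gamma^2/\varepsilon^2$.

Finally, an uninterrupted run has $\|y_N-z\|\le R$, so

$$\|z-q\|^2-\|y_N-q\|^2\le2R\|z-q\|.$$

Insert this in (3.6) and divide by $2Ns\ge R/(4\varepsilon)$. The average of the numbers $\langle My_i,y_i-q\rangle$ is then at most $8\varepsilon\|z-q\|+\varepsilon R/2$, so some $y_i$ satisfies (3.5). ∎

**Lemma 3.5.** *In the setting of Lemma 3.4, Procedure B uses at most $34\Gamma^2\varepsilon^{-2}(1+\log_2(\Gamma/\varepsilon))$ evaluations of $M$, and*

$$\|w-z\|\le\frac{40\Gamma}\lambda,\qquad\operatorname{res}(w)\le20\varepsilon\Big(11+\log_2\frac\Gamma\varepsilon\Big).$$

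*In both procedures, $\Pi_t$ is applied only to points of $\Omega$.*

*Proof.* If $G\le200\varepsilon$, then $w=z$ and $\operatorname{res}(z)\le d_C(z)+G\le201\varepsilon$. Suppose that $G>200\varepsilon$. The number of evaluations is $17NJ$, which obeys the stated bound. Since $20(2+\log_2 g)\le g$ for $g\ge200$, we have

$$20(J+1)\varepsilon\le G. \tag{3.8}$$

Put $X=C\cap B(z,41R)$, which is nonempty because $d_C(z)\le R$. Put $\rho_j=20R\,2^{-j}$, so that $\sigma_j\rho_j=20\varepsilon$.

Whenever $c_j\in B(z,41R)$, Lemma 3.3 applies to $A_j$ with $r=41R$, by (3.3). Lemma 2.1 then provides a point $q_j\in\mathrm{VI}(X,A_j)$. Set $v_j=\sigma_j(c_j-q_j)$, so that $A_jq_j=Mq_j-v_j$.

Suppose that $j\le J$ and $\|v_j\|\le G$. If $y\in B(z,40R)$ and $d_C(y)\le\tau$, then $P_Cy\in X$, and hence $\langle A_jq_j,y-q_j\rangle\ge-3G\tau$. By Lemma 3.3 and (3.4),

$$\langle A_jy,y-q_j\rangle\ge\frac{\sigma_j}2\|y-q_j\|^2-\frac{\varepsilon^2}{2\sigma_j}. \tag{3.9}$$

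We prove by induction that, for $0\le j\le J$,

$$\begin{gathered}c_j\in B(z,40R),\qquad d_C(u_j)\le\tau,\qquad\|u_j-q_j\|\le\rho_j,\\ \|q_j-z\|\le40R-\rho_j,\qquad\|v_j\|\le20(j+1)\varepsilon.\end{gathered} \tag{3.10}$$

*The case $j=0$.* Since $\|v_0\|\le41\varepsilon\le G$, inequality (3.9) is available. Take $y$ from (3.5) with $q=q_0$, and put $d=\|y-q_0\|$. Then

$$\frac{\varepsilon d^2}{2R}-\frac{\varepsilon R}2\le\langle My,y-q_0\rangle+\frac\varepsilon R\langle y-z,y-q_0\rangle\le8\varepsilon(d+R)+\frac{\varepsilon R}2+\varepsilon d.$$

Thus $d^2\le18Rd+18R^2$, so $d\le19R$. It follows that $\|q_0-z\|\le20R$ and $\|v_0\|\le20\varepsilon$, which gives (3.10).

*The induction step.* Assume (3.10) for some $j<J$. Let $y\in B(q_j,\rho_j)$ and $d_C(y)\le\tau$. Then $y\in B(z,40R)$, and (3.8) gives

$$\|A_jy\|=\|My-v_j+\sigma_j(y-q_j)\|\le2G+20(j+2)\varepsilon\le3G.$$

Consequently $y-s_jA_jy\in B(z,41R)\subset\Omega$, and $y^+=\Pi_t(y-s_jA_jy)$ is within $\tau$ of $C$. Put $\nu=s_j\sigma_j=\varepsilon^2/(8G^2)$. By Lemma 3.2 and (3.9),

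$$\begin{aligned}\|y^+-q_j\|^2&\le(1-\nu)\|y-q_j\|^2+\frac{s_j\varepsilon^2}{\sigma_j}+9s_j^2G^2\\&=(1-\nu)\|y-q_j\|^2+\frac{17\nu\varepsilon^2}{8\sigma_j^2}\\&\le(1-\nu)\|y-q_j\|^2+\frac{\nu\rho_j^2}8.\end{aligned}$$

All iterates of round $j$ therefore stay in $B(q_j,\rho_j)$ and within $\tau$ of $C$. Since $(1-\nu)^{17N}\le e^{-17/8}<1/8$, we obtain

$$\|u_{j+1}-q_j\|\le\rho_j/2=\rho_{j+1}.$$

In particular, $u_{j+1}$ and $c_{j+1}$ lie in $B(z,40R)$, so $q_{j+1}$ exists.

The definition of $q_{j+1}$ and the pseudomonotonicity of $A_j$ on $X$ give

$$\langle A_{j+1}q_{j+1},q_{j+1}-q_j\rangle\le0\le\langle A_jq_{j+1},q_{j+1}-q_j\rangle.$$

Because $A_{j+1}y-A_jy=\sigma_j(y-u_{j+1})$, it follows that $\langle q_{j+1}-u_{j+1},q_{j+1}-q_j\rangle\le0$. Hence

$$\|q_{j+1}-u_{j+1}\|^2+\|q_{j+1}-q_j\|^2\le\|u_{j+1}-q_j\|^2\le\rho_{j+1}^2.$$

This proves the two bounds on $q_{j+1}$ in (3.10). Moreover,

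$$v_{j+1}-v_j=\sigma_j(q_j-q_{j+1})+\sigma_j(u_{j+1}-q_{j+1}),$$

so $\|v_{j+1}-v_j\|\le2\sigma_j\rho_{j+1}=20\varepsilon$. The induction is complete.

*The final estimates.* By (3.10), $\|w-z\|\le40R\le40\Gamma/\lambda$. The point $q_J$ is interior to $B(z,41R)$, so convexity of $C$ gives $q_J\in\mathrm{VI}(C,A_J)$. Thus $q_J=P_C(q_J-Mq_J+v_J)$, and

$$\operatorname{res}(q_J)\le\|v_J\|\le20(J+1)\varepsilon.$$

The function $\operatorname{res}$ is $(2+L)$-Lipschitz continuous on $\Omega$, where $2+L\le\lambda$. Also $\|w-q_J\|\le\rho_J\le20\varepsilon/\lambda$. Hence $\operatorname{res}(w)\le20(J+2)\varepsilon$, which implies the stated bound. The assertion about $\Pi_t$ was checked in this proof and the preceding one. ∎

The last lemma uses a familiar perturbation argument; compare [25].

**Lemma 3.6.** *Assume (A1) and (A4). If $w_k\rightharpoonup w$ and $\operatorname{res}(w_k)\to0$, then $w\in S$.*

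*Proof.* Put $y_k=P_C(w_k-Mw_k)$ and $v_k=w_k-y_k+My_k-Mw_k$. Then $y_k\rightharpoonup w\in C$ and $v_k\to0$. If $My_k\to0$ along a subsequence, (3.1) applies.

Otherwise $\|My_k\|$ is eventually bounded away from zero. Fix $q\in C$, and put $\eta_k=|\langle v_k,q-y_k\rangle|$. The projection inequality gives $\langle My_k,q-y_k\rangle\ge-\eta_k$. Thus

$$q_k=q+\eta_k\frac{My_k}{\|My_k\|^2}$$

tends to $q$ and satisfies $\langle My_k,q_k-y_k\rangle\ge0$. Pseudomonotonicity gives $\langle Mq_k,q_k-y_k\rangle\ge0$. In the limit, $\langle Mq,q-w\rangle\ge0$, and Lemma 2.1 shows that $w\in S$. ∎

**Theorem 3.1.** *Assume (A1)–(A5). Algorithm 3.1 restarts only finitely often, and the following statements hold.*

*(i) The sequences $\{x_n\}$ and $\{w_n\}$ converge strongly to the unique solution $x^*$ of (BVIP).*

*(ii) One has $\operatorname{res}(w_n)=O(n2^{-n})$. The first $n$ iterations use $O(n4^n)$ evaluations of $M$ and at most $n$ evaluations of $F$.*

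*(iii) If the error bound is linear, the first $n$ iterations use $O(n^34^n)$ oracle calls.*

*Consequently, as $\varepsilon\downarrow0$, the outputs $w_n$ have residual at most $\varepsilon$ after $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ evaluations of $M$. Under a linear error bound, this takes $O(\varepsilon^{-2}\log^5(1/\varepsilon))$ oracle calls. The implied constants depend on the problem and on the parameters of the algorithm.*

*Proof.* Each iteration is finite, by Lemma 3.2 and the limit on evaluations.

Take $p=x^*$ and any $D>0$. We have $\lambda_1\sqrt n\to\infty$, and $2^{-\theta n^2}$ decays faster than every geometric sequence. Hence (3.2) holds for all large $n$. The evaluation bounds in Lemmas 3.4 and 3.5 are $O(n4^n)$. There is therefore an index $n(D)$ with the following property: if $n\ge n(D)$ and $\|x_n-x^*\|\le D$, then both lemmas apply, Step 1 is completed, and $\alpha_n\le\zeta/L_F^2$.

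Suppose that there are infinitely many restarts, so that $b_n\to\infty$. Put

$$D_0=\max\{1,\ \|x_1-x^*\|,\ 2\|Fx^*\|/\zeta\}.$$

Choose a restart index $m\ge n(D_0)$ with $b_{m+1}\ge\|x^*\|+D_0$. Then $x_{m+1}=x_1\in B(x^*,D_0)$. By induction, Lemmas 3.4 and 3.1 show that $x_n,z_n\in B(x^*,D_0)$ and that no restart occurs for any $n>m$. This is a contradiction.

Thus $b_n$ is eventually constant. The points $z_n$ are then eventually bounded, and so $\{x_n\}\subset B(x^*,D)$ for some $D$. For all large $n$, Lemmas 3.4 and 3.5 give

$$\|z_n-x^*\|\le\|x_n-x^*\|,\qquad\|w_n-z_n\|=O(n^{-1/2}),\qquad\operatorname{res}(w_n)=O(n2^{-n}).$$

By Lemma 3.6, every weak cluster point of $\{z_n\}$ lies in $S$. Lemma 3.1 now proves (i), and summing the evaluation bounds proves (ii).

Iteration $n$ applies $\Pi_t$ at most $O(n4^n)$ times. Under a linear error bound, each application costs $O(n^2)$ oracle calls by Lemma 3.2. This proves (iii).

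Finally, the bound $O(n2^{-n})$ stays below a prescribed $\varepsilon$ from an index $n$ with $2^n=O(\varepsilon^{-1}\log(1/\varepsilon))$ onward. This gives the last assertions. ∎

**Remark 3.2.** Algorithm 3.1 uses none of the constants $L$, $L_F$, $\zeta$, $\kappa$, $\theta$. The price is that $n(D)$ can be very large when $\lambda_1$ is chosen too small.

If $D,\Gamma,\kappa$ are known and $\theta=1$, Lemmas 3.2, 3.4 and 3.5 give a nonasymptotic bound for (VIP). Take $\lambda=400\Gamma$ and $t=\varepsilon^2/(24\kappa\lambda\Gamma)$, and reduce $\varepsilon$ by a logarithmic factor. One pass through Procedures A and B then attains residual $\varepsilon$ with $O(\varepsilon^{-2}\log^4(1/\varepsilon))$ oracle calls. The constant depends only on $D,\Gamma,\kappa$, and does so polynomially.

All these rates concern the lower-level residual. We claim no rate for $\|w_n-x^*\|$.

### 3.2. The second type of half-space method

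We now treat non-Lipschitz operators. Conditions (A4) and (A5) are replaced by the following one.

**(A6)** The set $C$ has nonempty interior, and $M:C\to\mathcal H$ is continuous and pseudomonotone on $C$.

The numbers $\delta(y)$ are not used here. Define

$$g(y)=\begin{cases}a(y),&y\notin C,\\ My/\|My\|,&y\in C,\ My\ne0,\\0,&y\in C,\ My=0.\end{cases}$$

---

**Algorithm 3.2**

**Initialization:** Choose $x_1\in\mathcal H$ and $\{\alpha_n\}$ satisfying (A3).

**Iterative Steps:** Given $x_n$, set $z=x_n$.

**Step 1.** Starting from $y_0=z$, compute

$$y_{i+1}=y_i-\frac{g(y_i)}{2n^2},\qquad i=0,\dots,n^2-1.$$

As soon as some $y_m$ satisfies $\|y_m-z\|>1/n$, interrupt the run, replace $z$ by $(z+y_m)/2$, and repeat this step. If the run is not interrupted, set $z_n=z$.

**Step 2.** Set $x_{n+1}=z_n-\alpha_nFz_n$.

---

**Theorem 3.2.** *Assume (A1)–(A3) and (A6). Then Algorithm 3.2 is well defined, and $\{x_n\}$ converges strongly to the unique solution of (BVIP).*

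*Proof.* For every $q\in\mathcal H$, a run of length $m\le n^2$ satisfies

$$\|y_m-q\|^2\le\|z-q\|^2-\frac1{n^2}\sum_{i<m}\langle g(y_i),y_i-q\rangle+\frac1{4n^2}. \tag{3.11}$$

By (2.1) and Lemma 2.1, $\langle g(y),y-x^*\rangle\ge0$ for every $y$. As in (3.7), each interruption decreases $\|z-x^*\|^2$ by at least $1/(8n^2)$. Hence Step 1 terminates and $\|z_n-x^*\|\le\|x_n-x^*\|$. By Lemma 3.1, the sequences are bounded.

Fix $q\in\operatorname{int}C$ and $r>0$ with $B(q,r)\subset C$. Applying (3.11) to the last run gives a point $y^n\in B(z_n,1/n)$ such that

$$\langle g(y^n),y^n-q\rangle\le\eta_n:=\frac{2\|z_n-q\|}n+\frac1{4n^2},\qquad\eta_n\to0.$$

If $y^n\notin C$, then (2.1), applied to the point $q+ra(y^n)\in C$, shows that the left side is at least $r$. Hence $y^n\in C$ for all large $n$.

For large $n$, the point $q_n=q+\eta_ng(y^n)$ also belongs to $C$, and $\langle My^n,q_n-y^n\rangle\ge0$. Pseudomonotonicity gives $\langle Mq_n,q_n-y^n\rangle\ge0$.

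Every weak cluster point $\bar z$ of $\{z_n\}$ therefore lies in $C$ and satisfies $\langle Mq,q-\bar z\rangle\ge0$. This inequality extends from $\operatorname{int}C$ to $C$ by continuity. Lemma 2.1 gives $\bar z\in S$, and Lemma 3.1 completes the proof. ∎

The two searches can be combined. In iteration $n$ of Algorithm 3.1, whenever Procedure A returns a point $z$, perform one run of Step 1 of Algorithm 3.2 from $z$. If that run is interrupted, apply Procedure A to the resulting midpoint and repeat. Otherwise accept $z_n=z$ and continue with Procedure B.

**Corollary 3.1.** *Assume (A1)–(A5), with (3.1) replaced by $\operatorname{int}C\ne\emptyset$. Then Theorem 3.1 holds for the combined algorithm, with $O(n^24^n)$ evaluations of $M$ in (ii) and $O(n^44^n)$ oracle calls in (iii). The bounds in terms of $\varepsilon$ gain one logarithmic factor.*

*Proof.* Let $\|x_n-x^*\|\le D$, and let (3.2) hold with $p=x^*$. Neither search increases the distance to $x^*$. Each interruption of an additional run decreases its square by at least $1/(8n^2)$, so Procedure A is called at most $1+8D^2n^2$ times.

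The interrupted runs of all these calls still satisfy $\sum R^2\le8D^2$, so they cost $O(n4^n)$ evaluations. Their last passes cost $O(n^24^n)$ in total, and the additional runs cost $O(n^4)$. Lemma 3.5 applies to the last call.

The proof of Theorem 3.1 now goes through with one change: the weak cluster points of $\{z_n\}$ lie in $S$ by the proof of Theorem 3.2, so Lemma 3.6 is not needed. ∎

## 4. A LOWER BOUND AND EXAMPLES

### 4.1. Optimality of the exponent

A *deterministic method* chooses each oracle query, and its output, as an arbitrary function of the preceding answers. It may know $M$ and $F$ completely.

**Theorem 4.1.** *Let $\mathcal H=\ell^2$, let $e_0$ be a unit vector, and put $M\equiv e_0$ and $F=I$. For every deterministic method and every $k\ge1$, there are a set $C$ and a subgradient oracle with*

$$\operatorname{int}C\ne\emptyset,\qquad d_C\le\sqrt2\,\delta\ \text{ on }\mathcal H,\qquad\|x^*\|=1,$$

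*such that the output $x$ after at most $k$ oracle calls satisfies $\operatorname{res}(x)\ge1/\sqrt{k+2}$.*

*Proof.* Put $m=k+1$ and $h=1/\sqrt{m+1}$. For an orthonormal family $e_0,\dots,e_m$, define

$$\varphi_0(x)=-\langle e_0,x\rangle-h,\qquad\varphi_i(x)=-\langle e_0+e_i,x\rangle\quad(1\le i\le m).$$

Let $\varphi=\max_i\varphi_i$ and $C=\{\varphi\le0\}$. The oracle uses the gradient of the first piece that attains the maximum.

We have $\varphi(e_0)=-1$, so $C$ has an interior point. If $x\notin C$, then $x+\varphi(x)e_0\in C$, and hence $d_C(x)\le\varphi(x)\le\sqrt2\,\delta(x)$. The set $S$ consists of the points of $C$ with $\langle e_0,x\rangle=-h$. Its element of least norm is the unit vector

$$x^*=h(-e_0+e_1+\dots+e_m).$$

We may assume that the method makes exactly $k$ queries $x^1,\dots,x^k$. Call its output $x^m$. Once $x^i$ is determined, choose a unit vector $e_i$ orthogonal to $e_0,\dots,e_{i-1}$ and to $x^1,\dots,x^i$. The pieces $\varphi_i,\dots,\varphi_m$ then agree at $x^i$. The answer at $x^i$ thus depends only on $e_0,\dots,e_i$, so the construction is consistent.

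The output $x=x^m$ satisfies $\langle e_m,x\rangle=0$. Let $y=P_C(x-e_0)$, so that $\operatorname{res}(x)=\|x-y\|$.

If $\varphi_0(y)=0$, then $\varphi_m(y)\le0$ gives $\langle e_m,y\rangle\ge h$, and so $\|x-y\|\ge h$.

If $\varphi_0(y)<0$, then $y+\beta x^*\in C$ for small $\beta>0$, because $\langle e_0+e_i,x^*\rangle=0$ for $i\ge1$. The projection inequality gives $\langle x-y,x^*\rangle\le\langle e_0,x^*\rangle=-h$. Again $\|x-y\|\ge h$. ∎

On all these problems, Remark 3.2 applies with starting point $0$, $D=1$, $\Gamma=3$ and $\kappa=\sqrt2$. The worst-case number of half-spaces is therefore $\varepsilon^{-2}$ up to logarithmic factors.

### 4.2. Theoretical examples

**Example 4.1.** Let $\mathcal H=\mathbb R^2$, $\varphi(x)=|x_1|-x_2$ and $M\equiv(0,1)$, so that $S=\{0\}$. Let $T(x)$ be the half-space obtained by linearizing $\varphi$ at $x$. Replacing both projections of the extragradient method by $P_{T(x)}$ gives

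$$y=P_{T(x)}(x-sMx),\qquad x^+=P_{T(x)}(x-sMy).$$

For every step size $s>0$, this map interchanges the infeasible points $(s/2,-s/2)$ and $(-s/2,-s/2)$. Since $\varphi(0,1)<0$, Theorems 3.1 and 3.2 both apply to this problem.

**Example 4.2.** In a linear control system, a pointwise state constraint can be written as $\langle k_t,u\rangle\le1$ for $t\in[0,T]$, where $u\in\mathcal H=L^2[0,T]$ is the control. Suppose that $t\mapsto k_t$ is continuous. Adding an energy bound gives $C=\{\varphi\le0\}$ with

$$\varphi(u)=\max\Big\{\|u\|,\ \max_{0\le t\le T}\langle k_t,u\rangle\Big\}-1.$$

Computing $P_C$ is a semi-infinite program, whereas a subgradient requires only a maximization over $t$. Since $\varphi(0)=-1$, the error bound is linear.

Let $K$ be a bounded monotone linear operator, let $f\in\mathcal H$, and put

$$Mu=\frac{Ku+f}{1+\|u\|^2}.$$

This operator is pseudomonotone and Lipschitz continuous on bounded sets. In general it is neither monotone nor sequentially weakly continuous, as the case $K=0$, $f\ne0$ shows. If $u_k\rightharpoonup u$ and $Mu_k\to0$, then $Ku+f=0$, so (3.1) holds. Lemma 2.1 gives $S\ne\emptyset$. Thus all parts of Theorem 3.1 apply for every $F$ satisfying (A2).

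## 5. CONCLUSIONS

The projection onto the feasible set can be eliminated from strongly convergent methods for bilevel pseudomonotone variational inequalities. Under (A1)–(A5) with a linear error bound, half-spaces alone give the residual complexity $\varepsilon^{-2}$ of projection methods up to logarithmic factors. The exponent in the number of half-spaces is optimal for deterministic methods. If the feasible set has an interior point, strong convergence holds for merely continuous pseudomonotone operators.

We have not optimized the constants or tested the algorithms numerically. It remains open whether the logarithmic factors can be removed, and whether the same complexity holds when $M$ is pseudomonotone only on $C$.
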